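# Marginal Contributions beyond the Bounded Variance Ratio: a Sharp Cardinality Threshold for Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Shapley is motivated by a formula for the variance of the marginal contribution of a data point at cardinality $j$ in a sample of size $n$. Kwon and Zou proved the formula for $j=o(\sqrt n)$ under a bounded variance ratio, and left open whether that assumption holds. In this paper, we replace the assumption by a necessary and sufficient condition. We then study accuracy on a fixed validation set, for a class of learners that includes logistic regression. We show that the variance ratio grows exponentially, so that the best criterion based on it reaches only $j=O(\log n)$. Nevertheless, we prove that: 1) the formula holds if and only if $j=o(\sqrt n)$; 2) a corrected formula holds for all $j=o(n)$; and 3) the marginal contribution is asymptotically normal below the threshold, lognormal at it, and negligible relative to its mean above it. For smooth utilities, the original formula holds up to $j=n$.

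## 1 Introduction

Data valuation measures how much a single training example helps a learning algorithm. Data Shapley (Ghorbani and Zou, 2019), Beta Shapley (Kwon and Zou, 2022) and the leave-one-out method are all weighted averages of marginal contributions. The marginal contribution $\Delta_j$ is the mean change in utility when the example joins $j-1$ of the other $n-1$ points. To choose the weights, one needs to know how noisy each $\Delta_j$ is.

Theorem 1 of Kwon and Zou (2022) states that
$$
\operatorname{Var}(\Delta_j)\sim j^2\zeta_1/n \tag{1}
$$
when $j=o(\sqrt n)$ and the ratio $\zeta_j/(j\zeta_1)$ stays bounded. Here $\zeta_j$ is the variance of one utility difference, and $\zeta_1$ is the part explained by a single training point. The authors note that boundedness is not known, and support it by simulation. A result of Peng et al. (2022) weakens the two conditions to $\zeta_j/\zeta_1=o(n)$, which allows $j=o(n)$ if the ratio is bounded.

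Both results require control of the ratio. This is a real obstacle for validation accuracy, the utility used in the classification experiments of Kwon and Zou. Adding one point to a large training set rarely changes any prediction, and the indicator of a rare event is far from a sum of individual effects.

**Our contributions** We find a quantity that determines, for every utility and up to a constant factor, the sample size at which (1) starts to hold. This gives a necessary and sufficient condition for the conclusion of Kwon and Zou (Theorem 1). Our main result, Theorem 2, concerns accuracy-type utilities. Their variance ratio is $e^{Ij+o(j)}$ with $I>0$, so the boundedness assumption is false. We extend (1) from the logarithmic range covered by Peng et al. to the exact range $j=o(\sqrt n)$, and determine what replaces it beyond that range. Proposition 3 verifies our assumptions for logistic regression. Theorem 4 settles the boundedness question in the affirmative for smooth utilities.

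**Related works** Marginal contributions are U-statistics (Hoeffding, 1948) of growing order. The theorem of Kwon and Zou rests on DiCiccio and Romano (2022). The criterion of Peng et al. (2022) is the closest to ours, and Nikoo et al. (2026) give the sharp form of the inequality behind it. Ritzwoller and Syrgkanis (2024) obtain tail bounds for the linearization error, and Xu et al. (2024) impose polynomial growth on the covariances of overlapping subsamples. A lognormal limit at order $\sqrt n$ was found for product kernels by van Es and Helmers (1988). Barthel and Jentsch (2027) derive such limits whenever the Hoeffding projections converge and satisfy a tail condition. Our passage from projections to limit laws follows the same principle. The new work is in controlling the projections for a trained classifier.

In data valuation, Wu et al. (2024) study asymptotic normality under a deletion stability assumption, which excludes utilities with jumps. Expansions of marginal contributions for smooth utilities appear in Covert et al. (2024) and Tamine et al. (2026), and Theorem 4 is in their spirit. Our key lemma combines ideas from ratio limit theorems for random walks (Stone, 1967) and from the Gibbs conditioning principle (Csiszár, 1984). That principle has been extended to thin sets (Cattiaux and Gozlan, 2007) and nonlinear constraints (Chaintron et al., 2024). We need a version for a nonlinear shell of width $1/j$, with pointwise ratio bounds that survive fixing any $o(j)$ points.

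## 2 Preliminaries

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on $\mathcal Z$, and fix a point $z^*$ to be valued. Datasets are multisets, and a utility $U$ is a real function of finite datasets. We write $k=j-1$, $N=n-1$, $[N]=\{1,\dots,N\}$, $Z_A=\{Z_i:i\in A\}$ and
$$g(S)=U(S\cup\{z^*\})-U(S).$$
We assume $\mathbb E\,g(Z_{[k]})^2<\infty$. Limits are taken along sequences of pairs $(n,j)$ with $j\le n$ and $j\to\infty$, since the case of fixed $j$ is classical.

**Definition 1** (Marginal contribution; Kwon and Zou, 2022). The marginal contribution of $z^*$ at cardinality $j$, and its mean, are
$$\Delta_j=\binom Nk^{-1}\sum_{A\subseteq[N],\,|A|=k}g(Z_A),\qquad \mu_j=\mathbb E\Delta_j .$$

For a deterministic dataset $w$ with $|w|\le k$, let $h_k(w)=\mathbb E\,g(w\cup Z_{[k-|w|]})$. Define
$$h_k^{(r)}(z_{[r]})=\sum_{A\subseteq[r]}(-1)^{r-|A|}h_k(z_A),\qquad \sigma_r^2=\mathbb E\,h_k^{(r)}(Z_{[r]})^2,\qquad v_r=\binom kr\sigma_r^2 .$$
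Then $\zeta_1=\sigma_1^2$ and $\zeta_j=\operatorname{Var}g(Z_{[k]})=\sum_{r=1}^k v_r$. All of these depend on $j$. The Hoeffding decomposition
$$
\Delta_j=\mu_j+\sum_{r=1}^k\frac{\binom kr}{\binom Nr}\sum_{A\subseteq[N],\,|A|=r}h_k^{(r)}(Z_A) \tag{2}
$$
has orthogonal terms. When $\zeta_1>0$, it gives
$$
R_{n,j}:=\frac{\operatorname{Var}(\Delta_j)}{k^2\zeta_1/N}=\sum_{r=1}^k\frac{\binom{k-1}{r-1}}{\binom{N-1}{r-1}}\frac{v_r}{v_1}. \tag{3}
$$
Formula (1) says that $R_{n,j}\to1$. In terms of the variance ratio $\rho_j=\zeta_j/(k\zeta_1)$, the known bound is (Peng et al., 2022; Nikoo et al., 2026)
$$
1\le R_{n,j}\le 1+\frac{k-1}{N-1}(\rho_j-1). \tag{4}
$$
The upper bound is attained when $v_r=0$ for all $r\ge3$. Any improvement must therefore use more than $\rho_j$.

## 3 Analysis of the variance for a general utility

The bound (4) treats every interaction among training points as if it were pairwise. In (3), however, an interaction of order $r$ is damped by roughly $(j/n)^{r-1}$. The next definition accounts for this.

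**Definition 2** (Interaction scale). For $j\ge3$ with $\zeta_1>0$, let
$$\kappa_j=\max_{2\le r\le k}(v_r/v_1)^{1/(r-1)}.$$

**Theorem 1** (Exact condition for the variance formula). *Let $U$ be any utility with $\zeta_1>0$ for all large $j$, and put $x=\kappa_j(k-1)/(N-1)$. Then*
$$1\le R_{n,j}\le\frac1{1-x}\quad\text{if }x<1,\qquad R_{n,j}\ge1+\frac xe\quad\text{if }x\ge e.$$
*For $\gamma\in(0,1]$, formula (1) holds along all sequences with $j=o(n^\gamma)$ if and only if $\kappa_j=O(j^{1/\gamma-1})$. In particular, it holds for all $j=o(\sqrt n)$ if and only if $\kappa_j=O(j)$.*

Theorem 1 identifies $j\kappa_j$ as the critical sample size: $R_{n,j}\to1$ when $n\gg j\kappa_j$, and $R_{n,j}\to\infty$ when $n\ll j\kappa_j$. Since $\kappa_j\le\rho_j$, it contains both the theorem of Kwon and Zou and the criterion $j\rho_j=o(n)$. Its proof is elementary. The difficulty is in evaluating $\kappa_j$ for an actual learner, which we do next.

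## 4 Sharp thresholds for learning utilities

From now on, $\mathcal Z$ is a compact metric space. Let $\mathcal P$ be its set of probability measures, with the bounded-Lipschitz metric $\operatorname{dist}$. This space is compact and its balls are convex. We write $P_S$ for the empirical measure of $S$ and $Q\phi=\int\phi\,dQ$. We consider utilities
$$U(S)=u(P_{S\cup S_0}),$$
where $u:\mathcal P\to\mathbb R$ is bounded and Borel. The fixed finite set $S_0$ may be empty, and can be used to encode a penalty.

A functional $f$ is $C^1$ on a ball if it has a jointly continuous influence function $f'(Q,z)$ there. This means that $Qf'(Q,\cdot)=0$ and
$$f(Q_1)-f(Q_0)=\int_0^1(Q_1-Q_0)\,f'\big((1-t)Q_0+tQ_1,\cdot\big)\,dt$$
for all $Q,Q_0,Q_1$ in the ball. Such an $f$ is continuous.

### 4.1 Accuracy-type utilities

Validation accuracy stays constant until the score of some validation point changes sign. Let $\Gamma$ be the closed set of $Q\in\mathcal P$ that have no neighborhood on which $u$ is constant. We assume that the point of $\Gamma$ nearest to $P$ is a regular jump.

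**Assumption 1** (Regular jump).

- (A1) $\mathrm{KL}(\cdot\|P)$ has a unique minimizer $Q^*$ over $\Gamma$, and $I=\mathrm{KL}(Q^*\|P)\in(0,\infty)$.
- (A2) On a ball around $Q^*$, $u=u_0+J\,\mathbf 1\{f>0\}$, where $u_0$ and $J\ne0$ are constants and $f$ is $C^1$.
- (A3) The function $W=f'(Q^*,\cdot)$ satisfies $W(z^*)\ne0$. Its law under $Q^*$ is nonlattice, that is, not concentrated on any set $a+h\mathbb Z$.

No parametric form is imposed on the learner, and no smoothness is required away from $Q^*$. Put
$$L=\frac{dQ^*}{dP},\qquad \chi^2=P(L-1)^2,\qquad \Psi(x)=\frac{e^x-1}{x}.$$
Lemma 5 in the Appendix shows that $L$ can be taken continuous and positive, so $0<\chi^2<\infty$.

**Theorem 2** (Sharp threshold for accuracy-type utilities). *Under Assumption 1, the following hold.*

*(a) The mean and the variance parameters satisfy*
$$|\mu_j|=e^{-Ij+o(j)},\qquad \zeta_1\sim\chi^2\mu_j^2,\qquad \rho_j=e^{Ij+o(j)},\qquad \kappa_j\sim\chi^2j/2 .$$

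*(b) Formula (1) holds if and only if $j=o(\sqrt n)$. For every sequence with $j=o(n)$,*
$$
R_{n,j}=\Psi\!\left((1+o(1))\,\chi^2\frac{j^2}{n}\right). \tag{5}
$$
*If $j/n$ is bounded away from zero, then $\log R_{n,j}\asymp j$.*

*(c) The limit law depends on $j^2/n$ as follows.*

- *If $j^2/n\to0$, then $(\Delta_j-\mu_j)/\sqrt{j^2\zeta_1/n}\Rightarrow\mathcal N(0,1)$.*
- *If $j^2/n\to\tau_0\in(0,\infty)$, then $\Delta_j/\mu_j\Rightarrow e^{\xi}$ with $\xi\sim\mathcal N(-\chi^2\tau_0/2,\ \chi^2\tau_0)$.*
- *If $j^2/n\to\infty$, then $\Delta_j/\mu_j\to0$ in probability.*

By part (a), $\rho_j$ is exponentially larger than $\kappa_j$. The bound (4) therefore yields (1) only when $j\le(1+o(1))I^{-1}\log n$. Part (b) shows that the range $j=o(\sqrt n)$ in the theorem of Kwon and Zou is exactly right for these utilities, although their other assumption fails.

The idea of the proof is that $g(S)\ne0$ forces $P_S$ into a shell of width $O(1/j)$, and essentially only the part near $Q^*$ matters. Fixing one more training point at $z$ multiplies the probability of this event by $L(z)+o(1)$. We prove this uniformly over any $o(j)$ points already fixed.

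**Remark 1.** Kwon and Zou argue heuristically that the signal-to-noise ratio decreases with $j$. For $j=o(n)$, Theorem 2 gives its rate:
$$\frac{\mu_j^2}{\operatorname{Var}(\Delta_j)}=\frac1{\exp\{(1+o(1))\chi^2j^2/n\}-1}.$$
Thus $|\mu_j|/\sqrt{\operatorname{Var}(\Delta_j)}\sim\sqrt n/(\chi j)$ below the threshold. Above it, the ratio decays exponentially in $j^2/n$, which is much faster than (1) would predict.

### 4.2 Logistic regression

Let $Z=(X,Y)$ with $Y\in\{-1,1\}$, where $X$ has a Lebesgue density and compact support $\mathcal X\subset\mathbb R^d$. Write $\bar x=(1,x)$, and let $\beta$ be the last $d$ coordinates of $\theta\in\mathbb R^{d+1}$. For $\lambda\ge0$, consider the loss
$$\ell(\theta,z)=\log\big(1+e^{-y\theta^\top\bar x}\big)+\tfrac\lambda2|\theta|^2 .$$
Let $\theta(Q)$ minimize $Q\ell(\theta,\cdot)$, with any Borel convention when there is no unique minimizer. The accuracy on a validation set $(x_a,y_a)_{a\le m}$ is
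$$u(Q)=\frac1m\sum_{a=1}^m\mathbf 1\{y_a\theta(Q)^\top\bar x_a>0\}.$$
A fixed penalty added to the summed loss is also covered. To include it, adjoin to $\mathcal Z$ an isolated $P$-null point $z_0$ with $\ell(\theta,z_0)=\lambda_0|\beta|^2/2$, and take $S_0=\{z_0\}$.

**Proposition 3.** *Suppose that $P\ell(\theta,\cdot)$ has a minimizer $\theta_0$ with slope $\beta_0\ne0$, and that the hyperplane $\{x:\theta_0^\top\bar x=0\}$ meets $\mathcal X$. Draw the validation set i.i.d. from $P$. There is $c>0$, independent of $m$, such that with probability at least $1-e^{-cm}$, Assumption 1 holds for Lebesgue-almost every $x^*\in\mathcal X$ and both labels $y^*$.*

Conditionally on such a validation set, all conclusions of Theorem 2 hold. In particular, the bounded ratio assumption fails for logistic regression with validation accuracy.

### 4.3 Smooth utilities

The threshold at $\sqrt n$ is caused by the jump. For a smooth utility, such as the validation log-loss of the model above, there is no threshold in the nondegenerate case.

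**Theorem 4** (All cardinalities for smooth utilities). *Suppose that $u$ and $G=u'(\cdot,z^*)$ are $C^1$ on a ball around $P$. Let $V=G'(P,\cdot)$, and assume $\nu^2=PV^2>0$. Then $\rho_j\to1$ and $j\mu_j\to G(P)$. For every sequence with $j\le n$, formula (1) holds, $\operatorname{Var}(\Delta_j)\sim\nu^2/(j^2n)$, and $j\sqrt n\,(\Delta_j-\mu_j)\Rightarrow\mathcal N(0,\nu^2)$.*

**Remark 2.** If $G(P)\ne0$, the signal-to-noise ratio is asymptotic to $\sqrt n\,|G(P)|/\nu$, whatever the growth rate of $j$. Whether large cardinalities are noisier therefore depends on the utility.

## 5 Concluding remarks

The variance formula behind Beta Shapley is governed by the interaction scale $\kappa_j$. For accuracy-type utilities, the variance ratio is exponential while $\kappa_j$ is linear, and the formula holds exactly when $j=o(\sqrt n)$. For nondegenerate smooth utilities, it holds up to $j=n$.

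Several questions remain. We hold the validation set fixed. If a validation point is close to the decision boundary, then $I$ is small, and the growth of $\rho_j$ need not be visible at the cardinalities used in simulations. A theory for growing validation sets would address this regime. We also do not cover unbounded features or nonsmooth training losses, and we determine $\log R_{n,j}$ only up to constants when $j\asymp n$.

# Appendix

Section A proves the ratio limit lemma on which Theorem 2 rests. Section B proves the results of the main text. We write $\|\cdot\|$ for the total variation norm, normalized so that $\operatorname{dist}(Q,Q')\le\|Q-Q'\|\le2$.

## A Auxiliary results

We use four classical results.

- **Sanov's upper bound** (Dembo and Zeitouni, 1998, Theorem 6.2.10). For closed $F\subseteq\mathcal P$,
$$\limsup_k k^{-1}\log\Pr(P_{Z_{[k]}}\in F)\le-\inf_F\mathrm{KL}(\cdot\|P).$$
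- **The local limit theorem** (Stone, 1965). Let $\Sigma_r$ be a sum of $r$ i.i.d. nonlattice variables with mean zero and finite variance $\sigma^2$, and let $\varphi$ be the standard normal density. For each bounded interval $E$, uniformly in $x\in\mathbb R$,
$$\sigma\sqrt r\,\Pr(x+\Sigma_r\in E)-|E|\,\varphi\big(x/(\sigma\sqrt r)\big)\to0 .$$
- **The Efron–Stein inequality** (Efron and Stein, 1981). If $\phi$ is symmetric, $S=Z_{[k]}$, and $S'$ is obtained by resampling $Z_1$, then $\operatorname{Var}\phi(S)\le\frac k2\mathbb E(\phi(S')-\phi(S))^2$.
- **Pinsker's inequality.** $\mathrm{KL}(Q\|Q')\ge\|Q-Q'\|^2/2$.

### A.1 The nearest jump is an exponential tilt

The first lemma is the usual Lagrange condition for entropy minimization, in the form we need.

**Lemma 5.** *Let $I=\mathrm{KL}(Q^*\|P)\in(0,\infty)$. Let $f$ be $C^1$ on a ball around $Q^*$, with $f(Q^*)=0$, $W=f'(Q^*,\cdot)$ and $Q^*W^2>0$. Suppose that $\mathbf 1\{f>0\}$ is constant on the part of the ball where $\mathrm{KL}(\cdot\|P)<I$. Then $dQ^*/dP=e^{I+sW}$, where $s$ minimizes $\Lambda(t)=\log Pe^{tW}$.*

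*Proof.* Since $Q^*\ll P$ and $Q^*W=0$, the function $W$ takes both signs with positive $P$-probability. Hence $\Lambda$ is strictly convex and has a minimizer $s$. Let $Q_t=e^{tW-\Lambda(t)}P$. Then
$$I=\mathrm{KL}(Q^*\|Q_s)-\Lambda(s),\qquad \mathrm{KL}(Q_s\|P)=-\Lambda(s).$$
Suppose $Q^*\ne Q_s$. Then $\mathrm{KL}(Q_t\|P)<I$ for $t$ near $s$. By convexity, the mixture $(1-\epsilon)Q^*+\epsilon Q_t$ also has divergence below $I$. The value of $f$ at this mixture is $\epsilon Q_tW+o(\epsilon)$, and $Q_tW=\Lambda'(t)$ has the sign of $t-s$. Both signs therefore occur, which contradicts the hypothesis. So $Q^*=Q_s$ and $\Lambda(s)=-I$. ∎

Assumption 1 implies these hypotheses. Indeed, $f(Q^*)=0$ because $Q^*\in\Gamma$. Also, $u$ is constant on $\{\mathrm{KL}(\cdot\|P)<I\}$, because this set is convex and misses $\Gamma$. Thus $L=e^{I+sW}$.

### A.2 A uniform ratio limit

Put $b=W(z^*)$ and $\bar W=\sup|W|$. The claims of Theorem 2 are unchanged when $u$ is multiplied by a nonzero constant, so we normalize $J\operatorname{sgn}(b)=1$.

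**Lemma 6.** *Let Assumption 1 hold. Let $w_k$ be deterministic datasets with $|w_k|=o(k)$, and let $S=w_k\cup Z_{[k-|w_k|]}$.*

*(i) We have $h_k(w_k)\sim\Pr(g(S)\ne0)=e^{-Ik+o(k)}$. Conditionally on $g(S)\neq0$, both $P_S\to Q^*$ and $g(S)\to1$ in probability.*

*(ii) Uniformly in $z\in\mathcal Z$, we have $h_k(w_k\cup\{z\})/h_k(w_k)\to L(z)$.*

*Proof.* Replacing $(k,w_k)$ by $(k+|S_0|,\,w_k\cup S_0)$ reduces the claim to $S_0=\emptyset$. Let $B_\delta$ be the open ball of radius $\delta$ around $Q^*$.

**[Step 1] Upper bounds.** If $g(S)\ne0$, the segment from $P_S$ to $P_{S\cup\{z^*\}}$ meets $\Gamma$. Hence $\operatorname{dist}(P_S,\Gamma)\le2/k$. Moreover, $P_S$ is within $2|w_k|/k=o(1)$ of the empirical measure of the random points of $S$.

Fix $\delta>0$, and let
$$F_\epsilon=\{Q:\operatorname{dist}(Q,\Gamma)\le\epsilon\}\setminus B_{\delta/2}.$$
By compactness and lower semicontinuity, $\inf_{F_\epsilon}\mathrm{KL}(\cdot\|P)$ tends to $\inf_{F_0}\mathrm{KL}(\cdot\|P)$ as $\epsilon\downarrow0$. This limit exceeds $I$ by (A1). Sanov's bound gives the first inequality below, for some $\eta_\delta>0$ and all large $k$. The same argument without removing the ball gives the second:
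$$
\Pr(g(S)\ne0,\ P_S\notin B_\delta)\le e^{-(I+\eta_\delta)k},\qquad \Pr(g(S)\ne0)\le e^{-Ik+o(k)}. \tag{6}
$$

**[Step 2] Local form of $g$.** Let
$$\omega(\delta)=\sup_{Q\in B_\delta}\Big(\sup_z|f'(Q,z)-W(z)|+|QW|\Big),$$
which tends to zero with $\delta$. For $Q_0,Q_1\in B_\delta$,
$$
|f(Q_1)-f(Q_0)-(Q_1-Q_0)W|\le\omega(\delta)\,\|Q_1-Q_0\|. \tag{7}
$$

Fix an integer $r\ge1$ and $0<\epsilon\le|b|/4$. For a dataset $T$ with $|T|=k-r-1$ and $P_T\in B_\delta$, put $M_T=kf(P_T)$. If $T'$ has $r+1$ or $r+2$ points, then
$$P_{T\cup T'}-P_T=\frac{1}{|T|+|T'|}\sum_{z\in T'}(\delta_z-P_T).$$
So for large $k$, (7) gives
$$\Big|kf(P_{T\cup T'})-M_T-\sum_{z\in T'}W(z)\Big|\le(r+2)\big(3\omega(2\delta)+\bar W/k\big).$$
The right side is below $\epsilon$ when $\delta$ is small, depending on $r$ and $\epsilon$, and $k$ is large.

Let $D$ be the closed interval with endpoints $0$ and $-b$. Let $D^+$ and $D^-$ be obtained by moving both endpoints outward and inward, respectively, by $\epsilon$. For a dataset $Y$ of $r$ points, put $\Sigma_Y=\sum_{y\in Y}W(y)$. Apply the last display with $T'=\{z\}\cup Y$ and with $T'=\{z,z^*\}\cup Y$. By (A2) and our normalization, $g(T\cup\{z\}\cup Y)\in\{0,1\}$, and
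$$
\mathbf 1\{M_T+W(z)+\Sigma_Y\in D^-\}\le g(T\cup\{z\}\cup Y)\le\mathbf 1\{M_T+W(z)+\Sigma_Y\in D^+\} \tag{8}
$$
for all $z$ and $Y$.

**[Step 3] Averaging over $Y$.** Let $Y$ consist of $r$ independent draws from $P$, and set
$$p_r^\pm(x,z)=\Pr(x+W(z)+\Sigma_Y\in D^\pm).$$
The density of $P^{\otimes r}$ with respect to $(Q^*)^{\otimes r}$ is $e^{-rI-s\Sigma_Y}$. Writing $\xi=x+W(z)+\Sigma_Y$, we get
$$p_r^\pm(x,z)=L(z)\,e^{-(r+1)I+sx}\,\mathbb E_{Q^*}\big[e^{-s\xi}\,\mathbf 1\{\xi\in D^\pm\}\big].$$
Approximate $e^{-sy}\mathbf 1\{y\in D^\pm\}$ from above and below by step functions, and apply the local limit theorem with $\sigma_W^2=Q^*W^2$. As $r\to\infty$, uniformly in $x$ and $z$,
$$
p_r^\pm(x,z)=L(z)\,\frac{e^{-(r+1)I+sx}}{\sigma_W\sqrt r}\left[\varphi\Big(\frac{x}{\sigma_W\sqrt r}\Big)\int_{D^\pm}e^{-sy}\,dy+o(1)\right]. \tag{9}
$$

**[Step 4] The lower bound and part (i).** Take $\epsilon=|b|/4$ and $C_1=2\bar W+1$. By (9), we can fix $r$ so that $p_r^-(x,z)\ge p>0$ for all $|x|\le C_1$ and all $z$. Let $T$ be $S$ with $r+1$ of its random points removed. For every sufficiently small $\delta$ and large $k$, (8) gives
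$$
\Pr(g(S)\ne0)\ge p\,\Pr(T\in\mathcal G),\qquad \mathcal G=\{T:P_T\in B_\delta,\ |M_T|\le C_1\}. \tag{10}
$$

We bound the right side by crossing the jump one point at a time. Let $Q^\pm=(1\pm tW)Q^*$, so that $f(Q^\pm)=\pm t\sigma_W^2+o(t)$. Fix $t\in(0,\delta)$ so small that $Q^\pm$ are probability measures in $B_{\delta/2}$ with $f(Q^-)<0<f(Q^+)$.

Let $(X_a^+)$ and $(X_a^-)$ be independent i.i.d. sequences from these laws. With $l=k-r-1-|w_k|$, define
$$T_i=w_k\cup\{X_1^+,\dots,X_i^+\}\cup\{X_1^-,\dots,X_{l-i}^-\},\qquad 0\le i\le l .$$
By the strong law for empirical measures, the bounded-Lipschitz norm of $\sum_{a\le i}(\delta_{X_a^\pm}-Q^\pm)$ is almost surely $o(i)$. Hence, almost surely,
$$\max_{0\le i\le l}\operatorname{dist}\Big(P_{T_i},\ \tfrac ilQ^++\big(1-\tfrac il\big)Q^-\Big)\to0 .$$
With probability tending to one, therefore, all $P_{T_i}$ lie in $B_\delta$ and $M_{T_0}<0<M_{T_l}$. On this event, (7) gives $|M_{T_i}-M_{T_{i-1}}|\le C_1$ for small $\delta$ and large $k$, so some $T_i$ lies in $\mathcal G$. For each large $k$, there is thus a deterministic $i$ with $\Pr(T_i\in\mathcal G)\ge1/(2k)$.

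On $\mathcal G$, the sum of $W$ over the $l$ random points has absolute value at most $k\omega(\delta)+|w_k|\bar W$. So on $\mathcal G$, the density of the random points of $T_i$ with respect to $P^{\otimes l}$ is at most
$$\exp\{k(I+\delta\bar W+|s|\omega(\delta))+o(k)\}.$$
It follows that $\Pr(T\in\mathcal G)$ is at least $1/(2k)$ divided by this bound. Inserting this in (10), and letting $k\to\infty$ and then $\delta\downarrow0$, we obtain
$$\Pr(g(S)\ne0)\ge e^{-Ik-o(k)}.$$

Together with (6), this gives the exponential rate and the conditional convergence $P_S\to Q^*$. By Step 2, $g(S)=1$ with conditional probability tending to one. Since $g$ is bounded, part (i) follows.

**[Step 5] Part (ii).** Fix $\gamma\in(0,1)$ and put $K=\bar W(3+\gamma^{-1/2})$. Choose $\epsilon\le|b|/4$ so small that
$$\int_{D^+}e^{-sy}dy<(1+\gamma)\int_{D^-}e^{-sy}dy .$$
By (9), we can then fix $r$ so that
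$$
\frac{p_r^+(x,z)}{L(z)}\le(1+\gamma)\frac{p_r^-(x,z')}{L(z')}\qquad\text{for all }|x|\le K\sqrt r\text{ and all }z,z'. \tag{11}
$$
Finally, choose $\delta$ so that (8) holds for large $k$.

Let $z_k,z_k'$ be arbitrary sequences in $\mathcal Z$. Let $T$ consist of $w_k$ and $k-r-1-|w_k|$ draws from $P$, and let $Y$ consist of $r$ further draws. Put
$$S_1=T\cup\{z_k\}\cup Y,\qquad S_2=T\cup\{z_k'\}\cup Y,\qquad \mathcal E=\{P_T\in B_\delta,\ |M_T|\le K\sqrt r\}.$$
Part (i) applies to both $S_1$ and $S_2$.

Condition on $g(S_1)\ne0$. The random points of $S_1$ remain exchangeable. By part (i), the average of $W$ over them tends to $Q^*W=0$ in probability, and hence in mean square. Expanding the square shows that the conditional mean of $W(Y_1)W(Y_2)$, for two distinct random points $Y_1,Y_2$, tends to zero. Since $r$ is fixed,
$$\mathbb E[\Sigma_Y^2\mid g(S_1)\ne0]\le r\bar W^2+o(1).$$
Also, $P_T\in B_\delta$ with conditional probability tending to one, and in that case (8) forces $|M_T|\le|\Sigma_Y|+3\bar W$. Chebyshev's inequality now gives
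$$\Pr(\mathcal E\mid g(S_1)\ne0)\ge1-\gamma-o(1).$$

Using part (i), the independence of $T$ and $Y$, (8) and (11), we conclude that
$$
\begin{aligned}
(1-\gamma-o(1))\,\frac{h_k(w_k\cup\{z_k\})}{L(z_k)}
&\le\frac{\mathbb E[\mathbf 1_{\mathcal E}\,p_r^+(M_T,z_k)]}{L(z_k)}
\le(1+\gamma)\frac{\mathbb E[\mathbf 1_{\mathcal E}\,p_r^-(M_T,z_k')]}{L(z_k')}\\
&\le(1+\gamma)\frac{\Pr(g(S_2)\ne0)}{L(z_k')}
=(1+\gamma+o(1))\,\frac{h_k(w_k\cup\{z_k'\})}{L(z_k')}.
\end{aligned}
$$
The sequences and $\gamma$ were arbitrary. Hence $z\mapsto h_k(w_k\cup\{z\})/L(z)$ is eventually positive, and the ratio of its supremum to its infimum tends to one. Its integral against $Q^*$ equals $\int h_k(w_k\cup\{z\})\,dP(z)=h_k(w_k)$. This proves part (ii). ∎

## B Proofs

### Proof of Theorem 1

Let $a=(k-1)/(N-1)$. For $1\le i\le k-1$,
$$(a/e)^{i}\le\binom{k-1}{i}\Big/\binom{N-1}{i}\le a^{i}.$$
The upper bound holds factor by factor. The lower bound follows from $(M/i)^i\le\binom Mi\le(eM/i)^i$.

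Thus the $r$-th term of (3) is at most $x^{r-1}$, and summing gives the first claim. For an $r$ attaining the maximum in Definition 2, the term is at least $(x/e)^{r-1}$. This gives the second claim.

If $\kappa_j=O(j^{1/\gamma-1})$ and $j=o(n^\gamma)$, then $x\to0$ and $R_{n,j}\to1$. Conversely, suppose $a_j=\kappa_j/j^{1/\gamma-1}\to\infty$ along a subsequence, and take $n=\lceil j^{1/\gamma}\sqrt{a_j}\rceil$. Then $j=o(n^\gamma)$ and $x\sim\sqrt{a_j}$, so $R_{n,j}\to\infty$. ∎

### Proof of Theorem 2

We keep the normalization of Lemma 6. Write $\mu=\mu_j=h_k(\emptyset)$ and $\tau=k^2/N\sim j^2/n$. By Lemma 6(i), $\mu=e^{-Ik+o(k)}>0$ and $\mathbb E\,g(Z_{[k]})^2\sim\mu$.

**[Step 1] Product approximation.** For each $\epsilon\in(0,1)$ there is $\eta\in(0,1)$ such that, for large $k$, every $w$ with $|w|\le\eta k$ satisfies $h_k(w)>0$ and
$$\sup_z\left|\frac{h_k(w\cup\{z\})}{L(z)h_k(w)}-1\right|\le\epsilon .$$
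Otherwise there would be counterexamples with $|w|/k\to0$ along a subsequence, contrary to Lemma 6. Adding points one at a time gives
$$
(1-\epsilon)^{|w|}\le\frac{h_k(w)}{\mu\prod_{z\in w}L(z)}\le(1+\epsilon)^{|w|}\qquad(|w|\le\eta k). \tag{12}
$$
For $|w|>\eta k$, boundedness of $g$ gives $|h_k(w)|/\mu\le e^{2Ik}\le e^{2I|w|/\eta}$. Taking $\epsilon=1/2$, we obtain a constant $C_2>1$ such that, for large $k$,
$$
|h_k(w)|\le C_2^{|w|}\mu\quad(|w|\le k),\qquad \sigma_r^2\le\mathbb E\,h_k(Z_{[r]})^2\le C_2^{2r}\mu^2\quad(r\le k). \tag{13}
$$
Let $\pi_r(z_{[r]})=\prod_{i\le r}(L(z_i)-1)$. For fixed $r$, (12) implies
$$
h_k^{(r)}/\mu\to\pi_r\ \text{ uniformly},\qquad \sigma_r^2/\mu^2\to\chi^{2r}. \tag{14}
$$

**[Step 2] Part (a).** By (14), $\zeta_1\sim\chi^2\mu^2$. Since $\zeta_j\sim\mu$, we get $\rho_j\sim1/(k\chi^2\mu)=e^{Ik+o(k)}$. Next,
$$\frac{\kappa_j}{k}=\max_{2\le r\le k}\left(\binom krk^{-r}\frac{\sigma_r^2}{\sigma_1^2}\right)^{1/(r-1)}.$$
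For fixed $r$, the term tends to $\chi^2(r!)^{-1/(r-1)}\le\chi^2/2$, with equality at $r=2$. For all large $k$, (13) bounds the term by $(2C_2^{2r}/(\chi^2r!))^{1/(r-1)}$, which tends to zero as $r\to\infty$. Hence $\kappa_j/k\to\chi^2/2$.

**[Step 3] Formula (5) for bounded $\tau$.** Formula (5) means that $\Psi^{-1}(R_{n,j})\sim\chi^2\tau$. By passing to subsequences, we may assume $\tau\to\tau_0\in[0,\infty]$. For $0\le r\le k$, write
$$\binom kr^2\Big/\binom Nr=c_r\frac{\tau^r}{r!},\qquad\text{where}\quad (1-r/k)^{2r}\le c_r\le1 .$$
By (2),
$$
\frac{R_{n,j}-1}{\tau}=\sum_{r=2}^kc_r\frac{\tau^{r-2}}{r!}\frac{\sigma_r^2}{\sigma_1^2}. \tag{15}
$$
If $\tau_0<\infty$, then (13), (14) and dominated convergence show that the sum tends to $\sum_{r\ge2}\chi^{2r-2}\tau_0^{r-2}/r!$. For $\tau_0>0$, this says $R_{n,j}\to\Psi(\chi^2\tau_0)$. For $\tau_0=0$, it says $R_{n,j}-1\sim\chi^2\tau/2$. Since $\Psi(x)=1+x/2+O(x^2)$ near zero, (5) holds in both cases.

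**[Step 4] Formula (5) for $\tau\to\infty$.** Here $j=o(n)$ gives $\tau=o(k)$. Let $C$ be the size of the intersection of two independent uniform $k$-subsets of $[N]$. Conditioning on the shared points gives
$$\mathbb E\Delta_j^2/\mu^2=\mathbb E\,a_C,\qquad a_c=\mathbb E\,h_k(Z_{[c]})^2/\mu^2 .$$
Since $\mathbb E\binom Cr=\binom kr^2/\binom Nr$, we have for each fixed $q>1$
$$\mathbb E\,q^C=\sum_{r=0}^kc_r\frac{(\tau(q-1))^r}{r!}=e^{(1+o(1))\tau(q-1)} .$$
The upper bound uses $c_r\le1$. The lower bound uses Stirling's formula on the single term $r=\lfloor\tau(q-1)\rfloor=o(k)$. Also, for fixed $\eta>0$,
$$\mathbb E[q^C\mathbf 1\{C>\eta k\}]\le2^{-\eta k}\,\mathbb E(2q)^C\le2^{-\eta k}e^{2q\tau}\to0 .$$

Let $q_\pm=(1\pm\epsilon)^2(1+\chi^2)$, with $\epsilon$ so small that $q_->1$. By (12), $q_-^c\le a_c\le q_+^c$ for $c\le\eta k$. By (13), $a_c\le C_2^{2c}$ for every $c$. Therefore
$$\mathbb E\,q_-^C-o(1)\le\mathbb E\,a_C\le\mathbb E\,q_+^C+o(1).$$
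As $\epsilon$ is arbitrary, $\log(1+\operatorname{Var}(\Delta_j)/\mu^2)\sim\chi^2\tau$. Since $R_{n,j}=\operatorname{Var}(\Delta_j)/(\tau\zeta_1)$, we get $\log R_{n,j}\sim\chi^2\tau$. This is (5), because $\log\Psi(x)\sim x$ at infinity.

**[Step 5] The rest of part (b).** If $j=o(\sqrt n)$, then (5) gives $R_{n,j}\to1$. Conversely, for any $j\le n$, the term $r=2$ of (15) gives $R_{n,j}-1\ge(\chi^2/2-o(1))\tau$. So $R_{n,j}\to1$ forces $\tau\to0$.

Now let $n=O(j)$. By (4), $\log R_{n,j}\le\log\rho_j=O(j)$. Suppose that $\log R_{n,j}=o(j)$ along a subsequence. Choose $n'$ with $n'/j\to\infty$ so slowly that $j^2/n'\to\infty$ and $\log R_{n,j}=o(j^2/n')$. By (3), $R_{n,j}$ is nonincreasing in $n$. Thus $\log R_{n,j}\ge\log R_{n',j}\sim\chi^2j^2/n'$, a contradiction.

**[Step 6] Part (c).** First let $\tau$ be bounded, and put
$$\Pi=\prod_{i=1}^N\Big(1+\frac kN\big(L(Z_i)-1\big)\Big).$$
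Let $d_r=(N/k)^r\binom kr/\binom Nr\in[0,1]$. It tends to one for fixed $r$, and we read $d_rh_k^{(r)}$ as zero for $r>k$. Expanding $\Pi$ and comparing with (2), orthogonality gives
$$\mathbb E(\Delta_j/\mu-\Pi)^2\le\sum_{r=1}^N\frac{\tau^r}{r!}\,\mathbb E\Big[\big(d_rh_k^{(r)}/\mu-\pi_r\big)(Z_{[r]})^2\Big]=o(\tau).$$
The last step uses (13), (14) and dominated convergence. Since $L$ is bounded and $k/N\to0$,
$$\log\Pi=\sqrt{\frac{\tau}{N}}\sum_{i=1}^N(L(Z_i)-1)-\frac\tau2\big(\chi^2+o_p(1)\big).$$
If $\tau\to\tau_0>0$, the central limit theorem gives the lognormal limit. If $\tau\to0$, it gives $(\Delta_j/\mu-1)/\sqrt\tau\Rightarrow\mathcal N(0,\chi^2)$. Since $\zeta_1\sim\chi^2\mu^2$, this is the stated normal limit.

Now let $\tau\to\infty$, and define
$$\mathcal F=\Big\{\sum_{i\le N}(L(Z_i)-1)\le k\chi^2/2\Big\}.$$
Chebyshev's inequality gives $\Pr(\mathcal F)\to1$. Condition on $g(Z_{[k]})\ne0$. By Lemma 6(i), the first $k$ summands total $k(\chi^2+o_p(1))$, because $Q^*(L-1)=\chi^2$. The others are independent of the conditioning and total $O_p(\sqrt N)=o_p(k)$. Hence $\Pr(\mathcal F\mid g(Z_{[k]})\ne0)\to0$. By symmetry of $\mathcal F$,
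$$\mathbb E[|\Delta_j|\mathbf 1_{\mathcal F}]\le\mathbb E[|g(Z_{[k]})|\mathbf 1_{\mathcal F}]=o(\mu).$$
Markov's inequality gives $\Delta_j/\mu\to0$ in probability. ∎

### Proof of Proposition 3

**[Step 1] Regularity near $P$.** The Hessian $Q\nabla^2\ell(\theta,\cdot)$ is continuous in $(Q,\theta)$. It is positive definite at $(P,\theta_0)$ because $X$ has a density. Also, $Q\nabla\ell(\theta_0,\cdot)\to0$ as $Q\to P$. By convexity, there is a closed ball $\mathcal B$ around $P$ on which $\theta(Q)$ is unique and lies in a ball around $\theta_0$ where the Hessians are uniformly positive definite. On $\mathcal B$,
$$|\theta(Q')-\theta(Q)|\le\mathrm{const}\cdot|(Q'-Q)\nabla\ell(\theta(Q),\cdot)|.$$
So $\theta$ is continuous, and Lipschitz in total variation. Shrinking $\mathcal B$, we may assume $\beta(Q)^\top\beta_0>0$ on it.

The implicit function theorem along segments shows that $f_x(Q)=\theta(Q)^\top\bar x$ is $C^1$, with
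$$f_x'(Q,z)=-\bar x^\top H(Q)^{-1}\nabla\ell(\theta(Q),z),\qquad H(Q)=Q\nabla^2\ell(\theta(Q),\cdot).$$
Hence there is $C_3$ such that, for $x\in\mathcal X$ and $Q,Q'\in\mathcal B$,
$$
\sup_z|f_x'(Q',z)-f_x'(Q,z)|\le C_3\|Q'-Q\|. \tag{16}
$$

For $z=(x',y)$, the function $f_x'(Q,z)$ equals a constant plus
$$\frac{y\,v^\top\bar x'}{1+e^{y\theta(Q)^\top\bar x'}},\qquad v=H(Q)^{-1}\bar x\ne0 .$$
For each $y$, this is real-analytic in $x'\in\mathbb R^d$, and it is nonconstant because $\beta(Q)\ne0$. Its level sets are therefore Lebesgue-null. Thus $f_x'(Q,\cdot)$ is nonzero almost everywhere. It also has an atomless, and hence nonlattice, law under every measure absolutely continuous with respect to $P$.

By Pinsker's inequality, $\mathcal K=\{\mathrm{KL}(\cdot\|P)\le I_0\}$ lies in the interior of $\mathcal B$ for small $I_0>0$. Define the lower semicontinuous function
$$I(x)=\min\{\mathrm{KL}(Q\|P):Q\in\mathcal K,\ f_x(Q)=0\},\qquad \min\emptyset=\infty .$$

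**[Step 2] Uniqueness of the minimizer.** Let $x\in\mathcal X$ with $0<I(x)<\infty$. Let $Q_1$ be a minimizer, and put $W=f_x'(Q_1,\cdot)$. The functional $f_x$ has no zero on the convex set $\{\mathrm{KL}(\cdot\|P)<I(x)\}$. Lemma 5 therefore gives $dQ_1/dP=e^{I(x)+sW}$ with $\Lambda'(s)=0$. Moreover,
$$|\Lambda'(0)|=|(P-Q_1)W|\le\sqrt{2I_0}\,\sup|W| .$$
By compactness of $\mathcal X\times\mathcal B$, the quantity $\sup|W|$ is bounded and $\Lambda''$ is bounded away from zero on $[-1,1]$, uniformly in $(x,Q_1)$. We can thus fix $I_0$ so small that $|s|C_3<1$ in all cases.

Let $Q_2$ be another minimizer. Since $f_x(Q_1)=f_x(Q_2)=0$, (16) gives $|(Q_2-Q_1)W|\le C_3\|Q_2-Q_1\|^2/2$. Hence
$$\tfrac12\|Q_2-Q_1\|^2\le\mathrm{KL}(Q_2\|Q_1)=-s\,(Q_2-Q_1)W\le\tfrac12|s|C_3\|Q_2-Q_1\|^2 ,$$
and $Q_2=Q_1$.

**[Step 3] No ties.** Suppose $I(x)=\iota\in(0,I_0]$ and $f_x(P)>0$. Then $f_x>0$ on $\{\mathrm{KL}(\cdot\|P)<\iota\}$. Taking limits of mixtures with $P$ shows that $f_x\ge0$ on $\{\mathrm{KL}(\cdot\|P)\le\iota\}$. On the latter set, for $t>0$,
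$$f_{x+t\beta_0}(Q)=f_x(Q)+t\,\beta(Q)^\top\beta_0>0 .$$
So $I(x+t\beta_0)>\iota$. The case $f_x(P)<0$ is symmetric.

Every line parallel to $\beta_0$ therefore meets $\{x:I(x)=\iota\}$ in at most two points, and this set is Lebesgue-null by Fubini's theorem. The set $\{x:I(x)=0\}$ is a hyperplane. Almost surely, the finite values among $I(x_1),\dots,I(x_m)$ are thus positive and distinct.

**[Step 4] Conclusion.** Take $x_0\in\mathcal X$ with $f_{x_0}(P)=0$. For small $t>0$, the measures $(1\pm tf_{x_0}'(P,\cdot))P$ lie in $\mathcal K$ and give $f_{x_0}$ opposite signs. The same holds for $f_x$ when $x$ is near $x_0$. So $I(x)<\infty$ on a neighborhood of $x_0$, which has some probability $c>0$. With probability at least $1-e^{-cm}$, some $I(x_a)$ is finite.

On this event, let $a$ be the almost surely unique index minimizing $I(x_a)$, and let $Q^*$ be its minimizer. All other scores are nonzero at $Q^*$. Hence (A2) holds with $f=y_af_{x_a}$ and $J=1/m$, and Step 1 gives (A3).

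With $W=f'(Q^*,\cdot)$, the functional $f$ takes opposite signs at $(1\pm tW)Q^*$ for small $t$. So $Q^*\in\Gamma$. Any $Q\in\Gamma$ with $\mathrm{KL}(Q\|P)\le I(x_a)$ lies in $\mathcal K$ and is a zero of some validation score. By Steps 2 and 3, $Q=Q^*$. This proves (A1). ∎

### Proof of Theorem 4

Let $S=Z_{[k]}$, $k'=k+|S_0|$ and $Q=P_{S\cup S_0}$. By Sanov's bound, outside an event of exponentially small probability, $Q$ lies within half the radius of the given ball. Since $u$ is bounded, this event is negligible in all the moments below.

Put $Q_t=(1-t)Q+t\delta_{z^*}$. Since $\delta_{z^*}-Q=(\delta_{z^*}-Q_t)/(1-t)$, we have
$$g(S)=\int_0^{1/(k'+1)}\frac{G(Q_t)}{1-t}\,dt .$$
Continuity of $G$ gives $j\mu_j\to G(P)$.

Let $S'$ be $S$ with $Z_1$ replaced by an independent copy $Z_1'$. This changes $Q_t$ by $(1-t)(\delta_{Z_1'}-\delta_{Z_1})/k'$. Hence $k'(k'+1)(g(S')-g(S))$ is an average of $G'(\tilde Q,Z_1')-G'(\tilde Q,Z_1)$ over measures $\tilde Q$ within distance $4/k$ of $Q$. Define
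$$\phi(S)=k'(k'+1)g(S)-\sum_{i\le k}V(Z_i).$$
Joint continuity of $G'$ and bounded convergence give $\mathbb E(\phi(S')-\phi(S))^2\to0$. By the Efron–Stein inequality, $\operatorname{Var}\phi(S)=o(k)$.

It follows that $\zeta_j\sim\nu^2/k^3$. An additive function has no projections of order two or more, so $\sum_{r\ge2}v_r=o(k^{-3})$. Thus $\rho_j\to1$. By (4), $R_{n,j}\to1$ for all $j\le n$, and $\operatorname{Var}(\Delta_j)\sim kv_1/N\sim\nu^2/(j^2n)$.

Finally, by (2), the U-statistic with kernel $\phi$ has variance at most $(k/N)\operatorname{Var}\phi(S)=o(k^2/N)$. Therefore
$$\frac{k'(k'+1)\sqrt N}{k}\,(\Delta_j-\mu_j)=\frac1{\sqrt N}\sum_{i=1}^NV(Z_i)+o_p(1),$$
and the central limit theorem completes the proof. ∎
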